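# Optimal Randomized Sequencing with Several Searchers, with and without Query Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic sequencing problem asks how to share one processor among $w$ procedures, only one of which terminates, when at most $p$ of them can be kept in memory. In its geometric form, $p$ searchers look for a target on $w$ rays and pay for their total travel. In 1994, Kao, Ma, Sipser and Yin found the optimal deterministic competitive ratio of this search problem, and the optimal randomized ratio for $p=1$. They left the randomized problem open for several searchers.

We determine the optimal randomized ratio for all $2\le p<w$, both when returning to the origin is paid for and when it is free. The randomized strategy of Kao et al. turns out to be suboptimal for every such pair $(w,p)$. We then allow $k$ deterministic binary queries about which ray holds the target, up to $\tau$ of which may be answered incorrectly. Whenever these queries can narrow the candidates to fewer than $p$ rays, we obtain the exact tradeoff between the consistency and the robustness of randomized strategies. Both results follow from one lower bound, which reorders the work of each searcher by its rate of discovery and applies a potential function in the new order.

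**Keywords:** Competitive analysis, randomized algorithms, ray searching, hybrid algorithms, query predictions.

---

## 1. Introduction

A system that holds several methods for a task often does not know which one will succeed, or how long it will take. It can interleave the methods, but each suspended computation occupies memory. Once memory is full, starting one method means discarding the progress of another. The designer must then choose which executions to keep and which to repeat with longer time limits. The latter choice is a sequencing problem, of the kind that also arises in contract scheduling [2] and online bidding [3].

Kao, Ma, Sipser and Yin [4] called such systems *hybrid algorithms* and modelled them as a search problem. There are $w$ rays with a common origin, and $p$ searchers start there. A target lies on an unknown ray, at an unknown depth $d\ge1$. Moving outward costs $1$ per unit of length and moving inward costs $h-1$. We consider two models:

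- In the *travel model*, $h=2$, and the cost is the total distance covered.
- In the *restart model*, $h=1$, and abandoning an execution is free.

If $T_j(d)$ is the cost incurred until depth $d$ of ray $j$ is first reached, the *competitive ratio* of a randomized strategy is

$$\max_j c_j,\qquad\text{where } c_j=\sup_{d\ge1}\frac{\mathbb E[T_j(d)]}{d}. \tag{1}$$

The case of one searcher is well understood. Beck and Newman [5] solved it on the line, and Gal [6] found the deterministic optimum for $w$ rays; see also [7]. Kao, Reif and Tate [8] gave a randomized strategy for $w$ rays, which was proved optimal in [4]; see also [9].

For several searchers, [4] gave an optimal deterministic strategy, as well as a randomized one whose optimality was left open. To our knowledge, this question has remained open since. Other work on teams measures elapsed time, as in parallel and fault-tolerant ray searching [10, 11] and in multiprocessor contract scheduling [12, 13]. Under that measure, moving one searcher does not delay the others.

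### 1.1. Sequencing with queries

Angelopoulos, Arsénio and Kamali [1] studied sequencing with predictions obtained from $k$ binary queries. They found the optimal deterministic tradeoff for contract scheduling and online bidding by treating the $2^k$ possible responses as parallel schedules. They also pointed out [1, Section 5.1] an obstacle to transferring results between schedules and teams of searchers. A searcher can stay on one ray forever, whereas a contract is useless unless it ends.

An optimal team must therefore balance two activities, continuous progress on some rays and repeated visits to others. Predictions make some rays more important and shift this balance. Our aim is to determine it exactly.

### 1.2. Contribution

**Results.** Let $2\le p<w$, $m=w-p$ and $h\in\{1,2\}$. For real $\Lambda\ge2$, define

$$Q(\Lambda)=\Lambda^2+m+\min_{b>1}\frac{F(b)}{\ln b},\qquad F(b)=h\sum_{i=0}^{m}b^i+2(\Lambda-1)\sqrt{h(b^m-1)}. \tag{2}$$

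Our first result (Theorem 9) is that the optimal randomized competitive ratio is $Q(p)/w$. This settles the problem left open in [4]. As in [4], the optimal strategy dedicates $p-1$ searchers to one ray each. In [4], however, their speed is a fixed multiple of the speed of the remaining searcher, and this is never optimal (Observation 10). The numerical difference is modest, and most of our work goes into the lower bound.

An algorithm with $k$ queries is a family of $2^k$ procedures. With $w=2^k$ and $h=1$, Theorem 9 thus gives the exact worst-case price of running such a family as black boxes, without the oracle and with $p$ memory slots.

Our second result (Theorem 12) concerns deterministic queries about the ray that holds the target. Suppose that they can narrow the candidates to $g$ rays, and no further, despite $\tau$ errors, and that $g<p$. Then consistency $c$ and robustness $r\ge c$ are achievable if and only if

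$$g\theta^2c+(w-g)r\ \ge\ Q\big(p+g(\theta-1)\big)\qquad\text{for all }\theta\ge1. \tag{3}$$

**Techniques.** As in the single-searcher bounds [5, 8, 4], we draw the depth of the target with density proportional to $1/d$. This turns the search into a problem of weighted completion times. We convexify the work of each searcher and sort it by rate of discovery, following Smith [14] and Sidney [15]. The cost is then bounded by a squared norm, a representation also used in [16].

The new ingredient is a potential function over this sorted order. It sets the norm against the loss from convexification, and it gives a tight inequality for every change of rays. The proof makes no assumption about dedicated searchers, cyclic visits or increasing turning points.

## 2. Preliminaries

A deterministic strategy consists of $p$ continuous, locally rectifiable trajectories. Searchers may wait or move simultaneously. A randomized strategy is a distribution over deterministic ones, and the target does not depend on the random choices.

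**Definition 1.** *Fix $\Lambda\ge2$, let $b$ attain the minimum in (2), and set*

$$B=b^m,\quad J=\sqrt{h(B-1)},\quad x=\frac Jh,\quad u=\frac Bx=J+\frac1x,\quad D_0=\frac{J}{b-1},\quad D_1=bD_0=D_0+J,$$

$$N=\Lambda-1+D_0-\frac1x,\quad \nu=N+u+\frac1x,\quad A=u(N+u),\quad M=\nu+N+2=2\Lambda+D_0+D_1.$$

*Let $\psi(D)=(D-D_0)(D_1-D)/D$ on $[D_0,D_1]$, and $\psi=0$ elsewhere. Finally, set*

$$\gamma=\int\psi,\qquad \mu=\max\psi,\qquad \kappa(z)=\frac N{z^2}+\frac1{z^3}-\frac Az,\qquad \beta=-\int_1^x(h\nu+\kappa).$$

The parameters $b$ and $x$ describe the optimal strategy, and the others serve as multipliers in the lower bound. We prove the following properties in Appendix A.

**Lemma 2.** *The minimizer $b$ is unique and continuous in $\Lambda$. Moreover:*

*(a) $N\ge1$. If $h=1$, then $1.6<x<2$ and $2.23<u<2.5$. If $h=2$, then $1.13<x<1.415$ and $3.15<u<3.536$.*

*(b) $Q(\Lambda)=\Lambda^2+m(A+1)-D_0D_1$.*

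*(c) $\gamma<h$ and $\mu<0.77\sqrt h$.*

*(d) $\kappa$ is positive on $(0,1/u)$ and negative on $(1/u,\infty)$. For $z\ge1$, the function $h\nu+\kappa(z)$ has the sign of $z-x$, and on $[1,x]$ it is at most $z-x$. In particular, $\beta\ge0$ and $M+(h-1)\nu\le A+1$.*

*(e) $h\nu+\int_{1/u}^1\kappa=\gamma+\beta$.*

## 3. The optimal randomized ratio

We prove a weighted lower bound, which will also cover queries. Fix numbers $\theta_1,\dots,\theta_w\ge1$ and let

$$\Lambda=\sum_j\theta_j-m\ \ge\ p.$$

We will show that $\sum_j\theta_j^2c_j\ge Q(\Lambda)$.

**Overview of the proof.** We give each part of a ray a weight, so that the cost of a strategy is its weighted discovery time. At *level* $q$, we place each searcher at the point of its own trajectory where it would stop if one unit of weight were worth $q^2$ units of cost. As $q$ grows, the searcher advances at depth $q$, waits at a turning point, or jumps over a *block* of its trajectory that contains a return to the origin. Lemma 4 bounds the cost by an integral over levels plus one term per block. We then define a potential whose continuous growth is paid for by the integral, and whose jumps are paid for by the block terms (Lemma 6).

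**Analysis.** Measure depth on ray $j$ in units of $\theta_j$, so that the cost of every move on that ray is multiplied by $\theta_j$. Fix $Z>1$ and give ray $j$ the weight density $\theta_j/z^2$ for $z\in[1,Z]$. For a deterministic strategy, let

$$\mathcal C=\sum_j\theta_j\int_1^Z T_j(\theta_jz)\frac{dz}{z^2},$$

and let $S^*$ be the cost of searching every ray up to depth $Z$. By (1), a randomized strategy satisfies

$$\mathbb E[\mathcal C]\le\sum_j\theta_j^2c_j\ln Z,\qquad \mathbb E[S^*]\le Z\sum_j\theta_jc_j. \tag{4}$$

Until Theorem 7, we fix a deterministic strategy with $S^*<\infty$. We regard depths up to $1$ as already discovered.

**Lemma 3.** *Without increasing $\mathcal C$ or $S^*$, we may assume that each searcher performs finitely many trips. In a trip, it moves monotonically from the origin to a turning depth $v\le Z$ and discovers exactly an interval $(y,v]$ with $1\le y<v$. It then returns to the origin, unless this is its last trip.*

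*Proof.* Truncate all depths at $Z$ and stop when every ray is searched. The *frontier* of a ray is its largest discovered depth. We simulate the strategy with a new team that has at most one searcher per ray, always at the frontier.

Suppose that the frontier of a ray without a new searcher is about to advance. An original searcher is on that ray, so the original team occupies at most $p-1$ other rays. Some new searcher is therefore at the origin or on a ray with no original searcher. We transfer it to the advancing frontier.

We withdraw from a ray only when the original team has left it, and we enter only when that team has reached the frontier. Hence on each ray, at all times, neither our outward distance nor our inward distance exceeds that of the original team. Each transfer costs at least $1$, so there are finitely many. □

Next, split both the cost and the weight on ray $j$ according to $\theta_j=1+(\theta_j-1)$. The searchers keep the first part. If $\theta_j>1$, we assign the second part to a *ghost* that follows the frontier of ray $j$. The ghost pays $(\theta_j-1)\,dz$ and collects weight $(\theta_j-1)\,dz/z^2$ as the frontier advances. We discard the rest of the excess cost, which does not increase $\mathcal C$. Searchers and ghosts together are called *agents*.

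Let $W_i(s)$ be the weight that agent $i$ has yet to collect when its own cost is $s$. Let $\widehat W_i$ be the greatest convex minorant of $W_i$. For $q>0$, let $s_i(q)$ be the largest minimizer of $W_i(s)+s/q^2$, and set

$$U(q)=\sum_iW_i(s_i(q)),\qquad V(q)=q\,U(q).$$

**Lemma 4.** $\displaystyle \mathcal C\ge\int_1^ZV(q)^2\,\frac{dq}q+\sum_i\int\big(W_i-\widehat W_i\big)\,ds.$

*Proof.* Along the execution, $\mathcal C=\sum_{i,j}\int W_i\,ds_j$, where $s_j$ is the cost paid so far by agent $j$. Replace each $W_i$ by $\widehat W_i$. The terms with $i=j$ decrease by the last sum in the statement, and the other terms do not increase.

What remains is the weighted completion time of a schedule of infinitesimal jobs. A job at which $\widehat W_i$ has slope $-1/q^2$ has *level* $q$. If its weight is $d\omega$, then its length is $q^2d\omega$. The jobs of level greater than $q$ have total weight $U(q)$. Of any two jobs, the earlier one delays the later one. The weighted completion time is therefore at least

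$$\frac12\iint\min(q,q')^2\,d\omega\,d\omega'=\int_0^\infty q\,U(q)^2\,dq.\qquad\square$$

We now describe the position $s_i(q)$ for $q\in[1,Z]$. A ghost is always at depth $q$.

For a searcher, $W_i$ has one strictly convex arc per trip, with slope $-1/z^2$ at depth $z$. Each arc is preceded by a flat part. Thus $s_i(1)=0$, and $s_i(q)$ is either $0$ or the point at depth $\min(q,v)$ on the arc of a trip with turning depth $v$. Write $z_i(q)$ for the depth at $s_i(q)$. We set $a_i(q)=1$ and call the searcher *active* if $z_i(q)=q$. Otherwise we set $a_i(q)=0$.

The function $s_i$ is nondecreasing, and it jumps only when it passes to a later trip. There are thus finitely many jumps. The part of the trajectory skipped by a jump is a *block*. On a block, $\widehat W_i$ is the chord of $W_i$. The integral of $W_i-\widehat W_i$ over the block is its *gap*.

Let $G(q)$ be the integral of $dz/z$ over all ground that the searchers discover up to their positions $s_i(q)$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'=M-\psi$, so that $0<\Phi'\le M$. Our potential is

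$$\Psi(q)=\Phi\big(V(q)-\Lambda\big)+(A+1)\,G(q)+\sum_{\text{searchers }i}\left[(h-1)\nu\Big(1-\frac{z_i(q)}q\Big)+\beta a_i(q)\right].$$

The next inequality handles trips that turn before reaching the current level. Its proof is in Appendix B.

**Lemma 5.** *For $0\le v\le1$ and $\delta\ge0$,*

$$L(v,\delta):=h\nu v+(N+2-v)\delta+\frac{\delta^2}2-A\ln(1+v\delta)\ \ge\ \min(\gamma,3\delta).$$

**Lemma 6.** *The jump of $\Psi$ caused by a block is at most the gap of the block.*

*Proof.* If several searchers have blocks at the same level $q$, we treat them one at a time. Divide depths and costs by $q$ and multiply weights by $q$. This preserves the gap and lets us take $q=1$.

The cost of the block now equals its weight, and we call this value $\Delta$. At each point of the block, let $e$ be the cost minus the weight accumulated since its start. Then $e=W_i-\widehat W_i\ge0$, and $e$ vanishes at both ends. Since $\int e\,de=0$, the gap equals $\int e\,dz/z^2$, taken over the ground discovered in the block.

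Let $z^-,a^-$ and $z^+,a^+$ be the depth and the activity of the searcher before and after the jump. Let $O$ be its outward distance in the block. Then

$$\Delta+(h-1)(z^+-z^-)=hO.$$

The jump lowers $V$ by $\Delta$, so it lowers the term $\Phi$ by at least $M\Delta-\min(\gamma,\mu\Delta)$. Write $M\Delta=\nu\Delta+(N+2)\int dz/z^2$. It then suffices to prove

$$h\nu O+\int\left(\frac{N+2+e}{z^2}-\frac{A+1}z\right)dz+\beta(a^--a^+)\ \ge\ \min(\gamma,\mu\Delta), \tag{5}$$

where the integral is again over the discovered ground.

We divide the left side among the trips. The term $\beta a^-$ goes to the trip in progress at the start of the block, and $-\beta a^+$ goes to the last trip.

Along a discovered interval, $e-z-1/z$ is constant. If the trip is at depth $1$ at some point of the block, then

$$e\ge z+1/z-2$$

on its discovered interval. Indeed, if the closed interval contains $1$, this follows from $e\ge0$ there. If it starts at $y>1$, the walk from the origin gives $e\ge y$ at that point. For such trips, the integrand in (5) is at least $\kappa(z)$. There are three kinds of contributions.

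*The trip in progress at the start.* If $a^-=0$, there is no outward movement left in it, and the contribution is $0$. If $a^-=1$ and the turning depth is $v_0\ge1$, the contribution is at least

$$\sigma(v_0):=\beta+\int_1^{v_0}(h\nu+\kappa)=\int_x^{v_0}(h\nu+\kappa).$$

By Lemma 2(d), $\sigma\ge0$, and $\sigma(v_0)\ge(x-v_0)^2/2$ when $v_0\le x$.

*A trip that starts in the block and reaches depth $1$.* By Lemma 2(d,e), its part up to depth $1$ contributes at least $\gamma+\beta$. If it is the last trip, the block ends there and the trip is charged $\beta$. Otherwise its continuation contributes at least $-\beta$, because $\kappa<0$ beyond depth $1$ and $\sigma\ge0$. In both cases the total is at least $\gamma$.

*A trip that starts in the block and turns at $v<1$.* Let it discover $(y,v]$, of weight $\delta=1/y-1/v$. Since $e\ge0$ at depth $v$, we have $e\ge z+1/z-v-1/v$ on this interval. Integrating shows that the contribution is at least $L(v,\delta)$, hence at least $\min(\gamma,3\delta)$.

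All contributions are nonnegative, so (5) holds if any of them is at least $\gamma$. Otherwise, every trip that starts in the block is of the third kind. Together these trips contribute at least $3\delta$, where $\delta$ now denotes their total weight.

If $a^-=0$, then $\Delta=\delta$, and (5) follows from $\mu<3$. If $a^-=1$, then $\Delta=\delta+1-1/v_0$. Finishing the first trip and returning costs $hv_0-1\le\Delta$, so

$$\delta\ge hv_0+1/v_0-2.$$

For $h=2$, this gives $3\delta\ge3>\gamma$. For $h=1$, put $t=v_0-1$. Since $\mu<0.77$,

$$\sigma(v_0)+3\delta-\mu\Delta\ \ge\ \sigma(v_0)+\frac{2.23t^2-0.77t}{v_0}.$$

If the fraction is nonnegative, we are done. Otherwise $t<0.35$, and $x>1.6$ bounds the right side from below by

$$\tfrac12(0.6-t)^2+2.23t^2-0.77t=2.73t^2-1.37t+0.18.$$

This quadratic has negative discriminant, so it is positive. □

**Theorem 7 (Lower bound).** *Let $2\le p<w$ and $h\in\{1,2\}$. For all $\theta_1,\dots,\theta_w\ge1$, every randomized strategy satisfies $\sum_j\theta_j^2c_j\ge Q(\Lambda)$, where $\Lambda=\sum_j\theta_j-m$.*

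*Proof.* Put $D=V-\Lambda$. By the definition of $\psi$, for every real $D$,

$$D\,\Phi'(D)\le MD-(D-D_0)(D_1-D)=V^2-\Lambda^2+D_0D_1.$$

Consider an interval of levels with no blocks, on which the same $n$ searchers are active. The ghosts have total multiplier $\Lambda-p$, so

$$\frac{dV}{d\ln q}=V-n-(\Lambda-p)=D+p-n,\qquad \frac{dG}{d\ln q}=n.$$

The term of each inactive searcher in $\Psi$ grows at rate at most $(h-1)\nu$. By Lemma 2(d),

$$\frac{d\Psi}{d\ln q}\le D\,\Phi'(D)+(p-n)\big(M+(h-1)\nu\big)+n(A+1)\le V^2-\Lambda^2+D_0D_1+p(A+1).$$

Outside blocks, a searcher can change only from active to inactive, which does not raise $\Psi$. Lemmas 4 and 6 now give

$$\mathcal C\ge\Psi(Z)-\Psi(1)+\big(\Lambda^2-D_0D_1-p(A+1)\big)\ln Z. \tag{6}$$

It remains to bound the two ends. Below, $O(1)$ is independent of $Z$ and of the strategy. We have $G(1)=0$ and $V(1)\le\sum_j\theta_j$, so $\Psi(1)=O(1)$.

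Comparing $s_i(Z)$ with the end of the trajectory of agent $i$, and summing over $i$, shows that $U(Z)\le S^*/Z^2$. Since $dz/z\le Z\,dz/z^2$ on $[1,Z]$, it follows that $G(Z)\ge w\ln Z-S^*/Z$. The other terms of $\Psi(Z)$ sum to at least $\Phi(-\Lambda)$. By (6) and Lemma 2(b),

$$\mathcal C\ge Q(\Lambda)\ln Z-(A+1)S^*/Z-O(1).$$

We may assume that all $c_j$ are finite. Take expectations, apply (4), divide by $\ln Z$ and let $Z\to\infty$. □

We next show that the bound is tight when at most $p-1$ of the $\theta_j$ exceed $1$. Choose $p-1$ *dedicated* rays that include all such rays, and assign one searcher to each. The last searcher, the *scout*, visits the other $m+1$ rays cyclically, in a uniformly random order. This division of labour is due to [4], and the random geometric scale below is the one used in [6, 8]. We still measure depth on ray $j$ in units of $\theta_j$.

The *convoy strategy* draws $\varepsilon$ uniformly from $[0,1)$ and has one round for each level $q=b^{i+\varepsilon}$, $i\in\mathbb Z$. A round starts with all searchers at depth $q$ and has two steps.

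1. The scout advances to depth $xq$, returns to the origin, and walks to depth $q$ on its next ray. The other searchers wait.
2. All searchers advance together, at equal depths, from $q$ to $bq$.

The rounds before any given round have finite total cost. One may also start at any round whose true depths are all below $1$, since this does not increase the cost of any target.

**Lemma 8.** *The convoy strategy satisfies $\sum_j\theta_j^2c_j=Q(\Lambda)$. On a dedicated ray, $c_j=(\Lambda+J/\ln b)/\theta_j$.*

*Proof.* The distribution of the strategy is invariant under scaling, so $\mathbb E[T_j(d)]=c_jd$ for all $d$. Let $S$ be the cost incurred so far, and let $W$ be the sum over all rays of $\theta_j$ divided by the frontier.

Scaling by $b$, combined with a cyclic shift of the scout's rays, maps each round to the next and preserves the measure $S\,|dW|$. The band of depths $[1,b)$ and the ground discovered in one round each contain one point of every orbit of this map. Hence

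$$\sum_j\theta_j^2c_j\ln b=\int_{\text{round}}S\,|dW|=\int_{\text{round}}W\,dS,$$

where the last equality holds because $SW$ has the same value at both ends of a round.

Scale the round so that $q=1$. The vacant rays have frontiers $x/b,\dots,x/b^m$, the last of which equals $1/u<1$. They contribute $D_1$ to $W$ before the scout changes rays, and $D_0$ afterwards. The integral has four parts.

| Part of the round | Contribution |
|---|---|
| The scout advances from $1$ to $x$ | $\ln x+(x-1)(D_1+\Lambda-1)$ |
| It returns and walks to $1/u$ | $\big((h-1)x+1/u\big)(D_1+1/x+\Lambda-1)$ |
| It advances from $1/u$ to $1$ | $\ln u+(1-1/u)(D_0+\Lambda-1)$ |
| All advance from $1$ to $b$ | $\Lambda^2\ln b+\Lambda J$ |

Using $D_1+1/x-D_0=u$ and $JD_1=h\sum_{i=1}^mb^i$, the parts sum to

$$(\Lambda^2+m)\ln b+h+JD_1+2(\Lambda-1)J=Q(\Lambda)\ln b.$$

The round costs $J+\Lambda(b-1)$. Summing over the earlier rounds gives $S=D_1+\Lambda z$ when the convoy is at depth $z\in[1,b]$. For a fixed target on a dedicated ray, $\ln z$ is uniform on $[0,\ln b]$. Therefore

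$$c_j=\mathbb E\left[\frac{D_1+\Lambda z}{\theta_jz}\right]=\frac{\Lambda+J/\ln b}{\theta_j}.\qquad\square$$

**Theorem 9 (Optimal ratio).** *For $2\le p<w$ and $h\in\{1,2\}$, the optimal randomized competitive ratio of $p$ searchers on $w$ rays is*

$$\frac{Q(p)}w=\frac1w\left(p^2+w-p+\min_{b>1}\frac{h\sum_{i=0}^{w-p}b^i+2(p-1)\sqrt{h(b^{w-p}-1)}}{\ln b}\right).$$

*Proof.* Set every $\theta_j=1$. Theorem 7 gives $\max_jc_j\ge Q(p)/w$. By Lemma 8, the convoy strategy with uniformly random dedicated rays has $c_j=Q(p)/w$ for all $j$. □

For $p=1$ and $h=2$, the formula reduces to the known optimum of [8, 4]. For general $p$, the strategy of [4] has ratio $(p-1+\sqrt{Q_1})^2/w$ in the travel model, where

$$Q_1=m+1+\min_{b>1}\frac{2\sum_{i=0}^mb^i}{\ln b}.$$

**Observation 10.** *In the travel model, $Q(p)<(p-1+\sqrt{Q_1})^2$ for all $2\le p<w$.*

*Proof.* In this proof only, let $b$ be the minimizer for $Q_1$, and let $J=\sqrt{2(b^m-1)}$. Substituting this $b$ into (2) gives

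$$Q(p)\le(p-1)^2+2(p-1)\Big(1+\frac J{\ln b}\Big)+Q_1.$$

The trapezoid rule gives $\sum_{i=0}^mb^i\ge(b^m-1)/\ln b+(b^m+1)/2$. It follows that

$$Q_1-\Big(1+\frac J{\ln b}\Big)^2\ge m+\frac{(J-2)^2}{2\ln b}>0.\qquad\square$$

**Example 11.** *The smallest cases of the travel model are as follows.*

| $(w,p)$ | Strategy of [4] | Optimal ratio |
|---|---|---|
| $(3,2)$ | $5.414$ | $5.245$ |
| $(4,2)$ | $8.457$ | $8.314$ |
| $(4,3)$ | $6.326$ | $6.070$ |

## 4. Pareto-optimality with noisy queries

Before searching, the algorithm now asks $k$ binary queries about which ray holds the target. The queries are deterministic and may be adaptive. The responses select a randomized strategy, whose random choices are made afterwards.

As in [1], the designer specifies a tolerance $\tau\ge0$. We call the algorithm *$c$-consistent* if its expected cost is at most $cd$ whenever at most $\tau$ responses are wrong. We call it *$r$-robust* if its expected cost is at most $rd$ for all responses.

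A ray is a *candidate* if it contradicts at most $\tau$ responses. Let $g$ be the smallest number such that some choice of queries always leaves at most $g$ candidates. For $\tau=0$ we have $g=\lceil w/2^k\rceil$. In general, $g$ is the value of a list version of the game with a lying responder [17].

**Theorem 12 (Pareto-optimality).** *Let $g<p<w$, $h\in\{1,2\}$ and $c\le r<\infty$. A $c$-consistent and $r$-robust algorithm exists if and only if (3) holds.*

*Proof.* For any algorithm, some sequence of responses leaves at least $g$ candidates. The strategy selected by these responses has $c_j\le c$ on $g$ rays and $c_j\le r$ on the others. Apply Theorem 7 with $\theta_j=\theta$ on those $g$ rays and $\theta_j=1$ elsewhere. This gives (3).

Conversely, suppose that (3) holds. Since $Q(\Lambda)\ge\Lambda^2$ and $p>g$, letting $\theta\to\infty$ shows that $c>g$. If $c\ge Q(p)/w$, the strategy of Theorem 9 suffices. We may therefore assume $g<c<Q(p)/w$.

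Use optimal queries, and add arbitrary rays to the candidates until there are exactly $g$. For $\theta\ge1$, consider the convoy strategy with $\theta_j=\theta$ on the candidates and $\theta_j=1$ elsewhere. All candidates are dedicated, and the other $p-1-g$ dedicated rays are chosen uniformly at random. By Lemma 8, with $\Lambda=p+g(\theta-1)$, its ratios on the candidates and on the other rays are

$$c(\theta)=\frac{\Lambda+J/\ln b}{\theta},\qquad r(\theta)=\frac{Q(\Lambda)-g\theta^2c(\theta)}{w-g}. \tag{7}$$

By Lemma 2, $c(\theta)$ is continuous and $J/\ln b$ is bounded, so $c(\theta)\to g$ as $\theta\to\infty$. If $c\le c(1)$, choose $\theta$ with $c(\theta)=c$. Then (3) gives $r(\theta)\le r$.

If $c>c(1)$, mix the strategy for $\theta=1$ with that of Theorem 9 so that the ratio on the candidates is $c$. Both strategies satisfy $\sum_jc_j=Q(p)$. By (3) with $\theta=1$, the mixture has ratio at most $r$ on the other rays. □

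The Pareto frontier thus consists of the curve (7), together with a segment that joins it to the point $c=r=Q(p)/w$.

**Example 13.** *Take two searchers on three rays in the travel model, with $k=2$ and $\tau=0$. The frontier starts at $(c,r)\approx(5.245,5.245)$ and is linear up to $(3.774,5.981)$. It passes through $(2.385,7.370)$ at $\theta=2$, and the consistency tends to $1$ as $r\to\infty$.*

## 5. Discussion

We determined the optimal randomized ratio for several searchers who pay for their total work. We also found the exact consistency-robustness tradeoff when queries about the target's ray leave fewer candidates than searchers. In both problems, the dedicated searchers wait while the scout changes rays, and then advance together with it.

Theorem 7 also applies when $g\ge p$, but we have no matching strategy in that range, since the candidates can no longer all be dedicated. Queries about the depth of the target, and teams with faulty searchers, also remain open for randomized strategies under this cost measure.

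## Appendix A. Proof of Lemma 2

We first locate the minimizer. Put $a=\ln b$ and $\varphi(t)=e^t(t-1)$. The derivative of $F/a$ with respect to $a$ has the sign of

$$a\frac{dF}{da}-F=h\sum_{i=0}^m\varphi(ia)+\frac{(\Lambda-1)h}{J}\big(B\ln B-2(B-1)\big). \tag{8}$$

Suppose that $1<B\le3.59$. Then the last bracket is negative. Since $\varphi$ is convex on $[0,\infty)$, the average of the $\varphi(ia)$ is at most

$$\frac{\varphi(0)+\varphi(\ln B)}2=\frac{B(\ln B-1)-1}2<0.$$

Suppose instead that $B\ge5$. Then the last bracket in (8) is positive, and it equals $\int_0^{\ln B}\varphi$. Also $\varphi(0)+\varphi(\ln B)>0$, so the trapezoid rule shows that the sum is positive.

Every minimizer therefore has $3.59<B<5$. For $B\ge2$, the function $F$ is strictly convex in $a$, so (8) is strictly increasing there. This proves uniqueness and continuity.

*(a)* The ranges follow from $x^2=(B-1)/h$ and $u^2=hB^2/(B-1)$. Since $b\le B$, we have $D_0\ge J/(B-1)=1/x$. Hence $N\ge\Lambda-1\ge1$.

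*(b)* We have $h\sum_{i=0}^m ib^i=D_1(mu-D_0)$ and $A=u(\Lambda-1+D_1)$. At the minimizer, (8) vanishes, so

$$\frac F{\ln b}=\frac{dF}{da}=h\sum_{i=0}^mib^i+(\Lambda-1)mu=mA-D_0D_1. \tag{9}$$

Substituting into (2) gives the claim.

*(c)* We have $J^2<4h$ and $D_0>J/4$. Thus

$$\gamma=\int_0^J\frac{s(J-s)}{D_0+s}\,ds<J^2\Big(\frac34-\frac5{16}\ln5\Big)<h,\qquad \mu=J\,\frac{\sqrt b-1}{\sqrt b+1}<0.77\sqrt h.$$

*(d)* Expanding the products verifies that

$$z^3\kappa(z)=(1-uz)\big(1+(N+u)z\big),$$

$$z^3\big(h\nu+\kappa(z)\big)=(z-x)\left(h\nu z^2-\Big(\frac Nx+\frac1{x^2}\Big)z-\frac1x\right).$$

For $z\ge1$, the last factor is at least $(u-1/x)z^2\ge xz^2$. This proves the claims about the two functions. The inequality $M+(h-1)\nu\le A+1$ is the same as $h\nu+\kappa(1)\le0$.

*(e)* Integrating, and using $u-1/x=hx=J$, gives

$$h\nu x+\int_{1/u}^x\kappa=(M-2)J+\frac{J^2}2+h-mA\ln b.$$

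By (9) and $F=h+JD_1+2(\Lambda-1)J$, the right side equals $D_0J+J^2/2-D_0D_1\ln b$, which is $\gamma$. Adding $\beta$ to both sides gives the claim. □

## Appendix B. Proof of Lemma 5

Let $\delta_1=h\nu/(A+1)$. Since $\nu<A+1\le u\nu$, we have $h/u\le\delta_1<h$.

*Case 1: $\delta\le\delta_1$.* From $\ln(1+t)\le t$ we get

$$L(v,\delta)\ge(N+2)\delta+\delta^2/2\ge3\delta.$$

We will also need that $(N+2)\delta_1+\delta_1^2/2\ge h$. This is equivalent to

$$\left[(N+2-u)(N+u)+\frac{N+2}x-1\right]+\frac{\delta_1\nu}2\ge0.$$

For $h=1$, the bracket is positive by Lemma 2(a). For $h=2$, the bracket increases with $N$ and exceeds $-1.32$ at $N=1$, while $\delta_1\nu/2\ge\nu/u>1.48$.

*Case 2: $v=1$ or $\delta\ge h$.* By Lemma 2(d,e),

$$L(1,\delta)=h\nu+\int_{1/(1+\delta)}^1\kappa\ \ge\ \gamma.$$

If $\delta\ge h$, then

$$\partial_vL\le h\Big(\nu-1-\frac A{1+h}\Big)\le0,$$

because $\nu-1\le N+u$ and $u\ge1+h$. Hence $L(v,\delta)\ge L(1,\delta)\ge\gamma$.

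*Case 3: $\delta_1\le\delta\le h$.* By the first two cases and $\gamma<h$, we have $L\ge\gamma$ on three sides of the rectangle $[0,1]\times[\delta_1,h]$. The same holds on the side $v=0$, where $L$ increases with $\delta$. It suffices to show that $L$ has no interior local minimum. Suppose that $(v,\delta)$ is an interior critical point, and let $t=v\delta<h$.

Assume first that $t\le2/3$. In the coordinates $(t,\delta)$,

$$L=\frac{h\nu t}\delta-t+(N+2)\delta+\frac{\delta^2}2-A\ln(1+t).$$

Put $y=h\nu/\delta$. The critical point satisfies $A/(1+t)=y-1$ and $yt/\delta^2=(N+2+\delta)/\delta\ge2$. Therefore

$$0<L_{tt}<\frac y{1+t},\qquad L_{t\delta}=-\frac y\delta,\qquad L_{\delta\delta}=1+\frac{2yt}{\delta^2}\le\frac{5yt}{2\delta^2}.$$

The determinant of the Hessian is less than $(y/\delta)^2\big(\frac{5t}{2(1+t)}-1\big)\le0$, so the point is a saddle.

Now assume that $t>2/3$. Multiplying the two critical-point equations in the coordinates $(v,\delta)$ gives

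$$u^2(N+u)\frac t{(1+t)^2}=\frac{(h\nu-\delta)(N+2+\delta-v)}{N+u}. \tag{10}$$

We use that $t/(1+t)^2\ge0.24$ on $[2/3,3/2]$, and $t/(1+t)^2\ge2/9$ on $[3/2,2]$.

If $h=1$, then $v,\delta\in(2/3,1)$ and $1/x<2/3$. The right side of (10) is less than $N+7/3$, and the left side exceeds $1.19(N+2.23)$. This is a contradiction.

If $h=2$, the numerator on the right increases with $\delta\in[0,2]$ for fixed $v$, because its derivative is at least $N+2u-6>0$. Since $v\ge t/2$, the right side is at most $2(N+4-t/2)$. There are two ranges of $t$.

- For $t\le3/2$, the right side is less than $2N+7.34$, and the left side exceeds $2.37(N+3.15)$.
- For $t>3/2$, the right side is less than $2N+6.5$, and the left side exceeds $2.2(N+3.15)$.

Both contradict (10), which completes the proof. □
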